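# Core-Sets for Balls in Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *$\epsilon$-core-set* of a finite set $P$ is a short sequence of its points from which a fixed rule computes the center of a $(1+\epsilon)$-approximate smallest enclosing ball. This paper determines which unitarily invariant matrix norms have core-sets of size independent of the dimension. The answer depends on the upper index $q^*$ of the norm. If $q^*$ is finite, the worst-case size is $\epsilon^{-\Theta(q^*)}$ as $\epsilon\to0$. If it is infinite, there is no dimension-free bound for any $\epsilon<1$. For the trace norm the size is $\Theta(1/\epsilon^2)$, attained by an explicit farthest-point iteration. This gives a $(1+\epsilon)$-approximate $k$-center clustering of $n$ matrices in the trace norm with $k^{O(k/\epsilon^2)}n$ matrix operations.

## 1 Introduction

For a finite set $P$ in a normed space, let $r_P$ be the least radius of a ball containing $P$. In Euclidean space, a few points of $P$ nearly determine that ball. Bădoiu, Har-Peled and Indyk found that the number needed for accuracy $1+\epsilon$ is independent of the dimension, and derived a $k$-center algorithm whose running time is exponential in that number [BHI]. Bădoiu and Clarkson proved that the number is $\lceil1/\epsilon\rceil$ in the worst case [BC]. Here we ask which other norms behave this way, and settle the question for all norms that depend only on the singular values of a matrix.

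In a general norm the smallest ball need not be unique, so the definition must say how a center is chosen. A *rule* assigns a point $c(S)$ to each finite sequence $S$ of points. It may depend on the normed space and on $\epsilon$, but not on $P$. A sequence $S$ of points of $P$ is an *$\epsilon$-core-set* if all of $P$ lies within $(1+\epsilon)r_P$ of $c(S)$. It is *certifying* if this holds with $r_S$ in place of $r_P$. Our upper bounds give certifying core-sets, though $c(S)$ need not be an exact center of $S$. Our lower bounds apply to every rule, and to all core-sets.

Brandenberg and König showed that arbitrary norms have no dimension-free certifying core-sets [BK]. Panigrahy's core-sets for arbitrary convex shapes measure the error in the Euclidean norm instead [P]. Given an equivalent uniformly convex norm, mirror descent [SST] yields dimension-free core-sets through Lemma 3.1 below. This covers the Schatten $p$-norms for $1<p<\infty$, with better exponents than our general theorem.

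For the trace norm of $d\times d$ matrices, the same approach gives size $O(\epsilon^{-2}\log d)$ [KST], the best earlier bound we know. The logarithm puts $k$ and $\epsilon$ in the exponent of $d$ in the clustering time. For $\ell_1$, dimension-free sampling bounds for the related median problem are proved one coordinate at a time [WY]. The trace norm has no such decomposition. Nor are its distances within a constant factor of squared Euclidean distances, as those of $\ell_1$ are [AKR].

We take a unitarily invariant norm to be defined on matrices of all sizes, and unchanged by padding with zeros. It has a *lower $q$-estimate* with constant $M\ge1$ if every block-diagonal matrix satisfies

$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le M\,\|x_1\oplus\cdots\oplus x_n\|. \tag{1}$$

Its *upper index* $q^*\in[1,\infty]$ is the infimum of the $q\ge1$ for which some $M$ works. The Schatten $p$-norm has index $p$, while the spectral and Ky Fan norms have index $\infty$. We prove the following.

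- If $q^*=\infty$, the size of core-sets is unbounded for every $\epsilon<1$.
- If $q^*<\infty$, the worst-case size as $\epsilon\to0$ lies between $\epsilon^{-\max\{1,q^*-1\}+o(1)}$ and $O(\epsilon^{-Cq^*})$, where $C$ is an absolute constant.
- For the trace norm, the worst-case size is $\Theta(1/\epsilon^2)$.

The upper bounds come from online strategies. Mirror descent makes the average gradient small in the dual norm, which for the trace norm cannot be done at a dimension-free rate. Our strategies make it small only as measured by the points already seen. Multiplying on both sides by a contraction then disposes of the remainder.

Some notation: matrices are complex and $d\times d$. (For rectangular or real input, pad with zeros, and take the real part of the relevant block of the center.) The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A *contraction* has spectral norm at most 1, a *state* is a matrix $\nu\succeq0$ of trace 1, and $|x|:=(x^*x)^{1/2}$. We use the monotonicity of the matrix square root, and these facts about unitarily invariant norms [B, Chapters IV, IX, X].

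- **(F1)** We have $\|axb\|\le\|a\|_\infty\|x\|\|b\|_\infty$ and $\|a^*a\|=\|aa^*\|$. If $0\preceq x\preceq y$, then $\|x\|\le\|y\|$. Erasing off-diagonal blocks does not increase the norm.
- **(F2)** We have $\|a^*b\|^2\le\|a^*a\|\,\|b^*b\|$.
- **(F3)** If $X,Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|\le\big\||X-Y|^{1/2}\big\|$.

Section 2 proves the lower bounds. Sections 3 and 4 prove the upper bounds, first for the trace norm and then in general. Section 5 considers centers that are required to be states.

## 2 Lower Bounds for Core-Sets

We use Krivine's theorem in its lattice form [K, S]. It says that for every $n$ and $\eta>0$, there are diagonal matrices $u_1,\dots,u_n$ with disjoint supports such that, for $p=q^*$ and all $a\in\mathbb R^n$,

$$\|a\|_{\ell_p}\le\Big\|\sum_i a_iu_i\Big\|\le(1+\eta)\|a\|_{\ell_p}. \tag{2}$$

**Theorem 2.1** *Fix any rule. If $q^*=\infty$ and $\epsilon<1$, the worst-case size of an $\epsilon$-core-set is unbounded as $d$ grows. If $q^*<\infty$ and $p=\max\{2,q^*\}$, the worst-case size over all $d$ is $\Omega_p(\epsilon^{1-p}/\log(1/\epsilon))$ as $\epsilon\to0$.*

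*Proof:* Matrices supported on the first column form a Euclidean space, so (2) can also be satisfied with $p=2$. Take $u_i$ satisfying (2) with $p=\max\{2,q^*\}$. For $\sigma\in\{\pm1\}^n$, let $P_\sigma:=\{\sigma_1u_1,\dots,\sigma_nu_n\}$, and consider the center $\alpha\sum_i\sigma_iu_i$.

If $p=\infty$, then $\alpha=1/2$ gives radius at most $(1+\eta)/2$, for any $n$. Otherwise put $\alpha:=2p\epsilon$ and $n:=\lfloor\alpha^{1-p}/2\rfloor$. The radius is then at most

$$(1+\eta)\big((1-\alpha)^p+n\alpha^p\big)^{1/p}\le(1+\eta)(1-\alpha/2)^{1/p}\le(1+\eta)(1-\epsilon).$$

In both cases $(1+\epsilon)r_{P_\sigma}<1$ for small $\eta$. Since $u_i$ and $-u_i$ are at distance at least 2, no sequence is a core-set for two different $\sigma$. If length $k$ always suffices, then $(2n+1)^k\ge2^n$. ■

For the trace norm, a different count gives a sharper result.

**Lemma 2.2** *Fix $n,b,r$ and $\epsilon$. Suppose a normed space has $N$ points such that any $n$ of them lie in a ball of radius $r$, but no ball of radius $(1+\epsilon)r$ contains more than $b$ of them. If $N$ is large enough in terms of $n$ and $b$, then under any rule some set has no $\epsilon$-core-set of size less than $n$.*

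*Proof:* There are at most $nN^{n-1}$ sequences of length less than $n$. Each is a core-set for at most $\binom bn$ of the $\binom Nn$ subsets of size $n$. ■

**Theorem 2.3** *In the trace norm, for $0<\epsilon\le1/2$ and any rule, some set has no $\epsilon$-core-set of size less than $\lfloor1/(3\epsilon^2)\rfloor$.*

*Proof:* Index the diagonal by $\sigma\in\{\pm1\}^N$, and let $x_i:=2^{-N}\operatorname{diag}(\sigma_i)$. For a set $J$ of $j$ indices, let $m_J:=\frac1j\sum_{i\in J}\sigma_i$, and let $\mathbb E$ average over $\sigma$.

The points indexed by $J$ have radius exactly $1-\mathbb E|m_J|$. Indeed, the center can be taken real and diagonal, and $\frac1j\sum_{i\in J}|\sigma_i-y|\ge1-|m_J|$ for all real $y$. By symmetry, the center $2^{-N}\operatorname{diag}(\operatorname{sign}m_J)$ attains this bound.

Since $\mathbb Em_J^2=1/j$ and $\mathbb Em_J^4\le3/j^2$, Hölder's inequality gives $1/\sqrt{3j}\le\mathbb E|m_J|\le1/\sqrt j$. Lemma 2.2 now applies with $n=\lfloor1/(3\epsilon^2)\rfloor$, $r=1-\epsilon$ and $b=\lfloor\epsilon^{-4}\rfloor$. ■

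The same lemma shows that the upper bounds below would fail for norms that are merely equivalent to unitarily invariant ones.

**Theorem 2.4** *For $\epsilon<1$, the size of $\epsilon$-core-sets is unbounded over normed spaces that embed in $\ell_1$ with distortion 4.*

*Proof:* Let $n\ge2$. Form a graph with vertices $v_1,\dots,v_N$, and one more vertex for each $n$-subset of these, joined to its members. For a real vector $y$ on the vertices with sum zero, let $\|y\|$ be the maximum of $\langle f,y\rangle$ over 1-Lipschitz functions $f$. The graph has diameter at most 4, so $\frac12\|y\|_{\ell_1}\le\|y\|\le2\|y\|_{\ell_1}$.

Work in the parallel hyperplane of sum one, and let $e_i$ be the indicator of $v_i$. Any $n$ of the $e_i$ lie in a ball of radius 1. Suppose $b$ of them lie within $1+\epsilon$ of $c$, so that $\|c\|_{\ell_1}\le5$. The corresponding functions $f_i:=\max\{0,2-\operatorname{dist}(\cdot,v_i)\}$ have average at most $n/b$ at every vertex. Averaging $\langle f_i,e_i-c\rangle\le1+\epsilon$ gives $2-5n/b\le1+\epsilon$. Thus $b\le5n/(1-\epsilon)$, and Lemma 2.2 applies. ■

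## 3 Optimal Core-Sets for the Trace Norm

Consider a game of $T$ rounds. In round $t$ a deterministic strategy predicts a point $c_t$, and is then shown a point $x_t$ with $\|x_t\|\le1$. The strategy has *error* $\eta$ if, for all such sequences and all $c$,

$$\frac1T\sum_t\|x_t-c_t\|\le\frac1T\sum_t\|x_t-c\|+\eta.$$

The next lemma, valid in any norm, is the familiar passage from online learning to sample compression [FW].

**Lemma 3.1** *A $T$-round strategy with error $\eta$ gives certifying $2\eta$-core-sets of size $T+2$.*

*Proof:* Assume $|P|>1$. Begin $S$ with any point of $P$ and a point of $P$ farthest from it. Take the first as the origin and their distance as the unit, so that $P$ lies in the unit ball and $r_S\ge1/2$.

Run the strategy with $x_t$ a point of $P$ farthest from $c_t$, and append each $x_t$ to $S$. Taking $c$ to be a center of $S$ shows that

$$\min_t\|x_t-c_t\|\le r_S+\eta\le(1+2\eta)r_S.$$

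The rule recomputes the predictions from $S$, and returns one that attains this minimum. ■

For the trace norm it suffices to treat Hermitian matrices. The map $x\mapsto\frac12\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$ is an isometry, and erasing the diagonal blocks of a prediction moves it no farther from any matrix of that form.

**Algorithm.** Let $T=2^J$. Predict $c_1:=0$. For $j=1,\dots,J$, epoch $I_j$ consists of the $n_j:=2^{j-1}$ rounds with $2^{j-1}<t\le2^j$. Put $\omega_1:=0$, and in epoch $j$ do the following:

- Set $D:=0$ and $\gamma_j:=6/\sqrt{n_j}$.
- In each round, predict $c_t:=\gamma_j(\omega_jD+D\omega_j)$. Then add the matrix $f_t:=\operatorname{sign}(x_t-c_t)$ to $D$.
- At the end, set $\omega_{j+1}:=\frac{\sqrt3}2\,\omega_j+\frac1{8n_j}\sum_{t\in I_j}|x_t|$.

The analysis turns the $f_t$ into contractions with sum exactly zero, by handing the surplus of each epoch back to the earlier rounds. The following lemma describes one step.

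**Lemma 3.2** *Let $b$ and $f$ be Hermitian contractions, and let $A:=(I-|b|)^{1/2}$. Then:*

*(a) the matrices $AfA\pm b$ are contractions;*

*(b) $\|(b+AfA)w\|_2\le\sqrt3\,\|bw\|_2+\|fw\|_2$ for every matrix $w$;*

*(c) $\operatorname{tr}\big((f-AfA+b)x\big)\le3\,\|b|x|^{1/2}\|_2$ for every Hermitian $x$ with $\|x\|_1\le1$.*

*Proof:* Part (a) follows from $-A^2\preceq AfA\preceq A^2$ and $-|b|\preceq b\preceq|b|$.

For (b), write $(b+AfA)w=bw+A\zeta+Afw$, where $\zeta:=f(A-I)w$. Then

$$\|bw+A\zeta\|_2^2\le\|bw\|_2^2+2\|Abw\|_2\|\zeta\|_2+\|\zeta\|_2^2\le\|bw\|_2^2+\|Abw\|_2^2+2\|(I-A)w\|_2^2.$$

Now $A$ commutes with $b$, and $I-A=|b|(I+A)^{-1}$. Also $1+a^2+2/(1+a)^2\le3$ on $[0,1]$, by convexity. So the right side is at most $3\|bw\|_2^2$.

For (c), write $x=wWw$, with $w:=|x|^{1/2}$ and $W$ a contraction. Since $\|w\|_2\le1$, both $|\operatorname{tr}(YEx)|$ and $|\operatorname{tr}(EYx)|$ are at most $\|Ew\|_2$ whenever $E$ is Hermitian and $Y$ is a contraction. Apply this to the three terms of

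$$f-AfA+b=(I-A)f+Af(I-A)+b,$$

and use $\|(I-A)w\|_2\le\|bw\|_2$. ■

**Lemma 3.3** *The algorithm has error at most $29/\sqrt T$, in every dimension.*

*Proof:* Let $f_1:=\operatorname{sign}x_1$, let $h_j$ be the average of the $f_t$ over $I_j$, and let $s_j:=n_j\sqrt{\operatorname{tr}(\omega_jh_j^2)}$. Starting from $b_J:=0$, define for $j=J,\dots,1$

$$A_j:=(I-|b_j|)^{1/2},\qquad b_{j-1}:=b_j+A_jh_jA_j,\qquad g_t:=A_jf_tA_j-b_j\quad(t\in I_j),$$

and put $g_1:=-b_0$. These are all contractions, by Lemma 3.2(a).

Downward induction gives $\sum_{t>2^j}g_t=2^jb_j$, because $2^jb_j+2^{j-1}(A_jh_jA_j-b_j)=2^{j-1}b_{j-1}$. Hence $\sum_tg_t=0$, and for every $c$,

$$\sum_t\|x_t-c\|_1\ge\sum_t\operatorname{tr}(g_tx_t). \tag{3}$$

Next we bound the cost of replacing $f_t$ by $g_t$. For $t\in I_j$, part (c) of Lemma 3.2 and repeated use of part (b) give

$$\operatorname{tr}\big((f_t-g_t)x_t\big)\le3\sum_{l>j}\alpha_{lt}\sqrt{\operatorname{tr}(h_l^2|x_t|)},\qquad\alpha_{lt}:=3^{(l-j-1)/2}.$$

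The update of $\omega$ says that $\sum_t\alpha_{lt}|x_t|=4n_l\omega_l$, where the sum is over $I_1\cup\dots\cup I_{l-1}$. Since $\sqrt3/2+1/8<1$, induction gives $\sum_t\alpha_{lt}\le4n_l$ and $\operatorname{tr}\omega_l\le1$. By the Cauchy–Schwarz inequality,

$$\sum_t\alpha_{lt}\sqrt{\operatorname{tr}(h_l^2|x_t|)}\le4s_l.$$

The first round costs at most 2, and therefore

$$\sum_t\operatorname{tr}\big((f_t-g_t)x_t\big)\le2+12\sum_ls_l. \tag{4}$$

Finally, in epoch $l$ we have $\operatorname{tr}(f_tc_t)=\gamma_l\operatorname{tr}\big(\omega_l((D+f_t)^2-D^2-f_t^2)\big)$. This telescopes to

$$\sum_{t\in I_l}\operatorname{tr}(f_tc_t)\ge\gamma_l(s_l^2-n_l). \tag{5}$$

Since $\|x_t-c_t\|_1=\operatorname{tr}(f_tx_t)-\operatorname{tr}(f_tc_t)$, inequalities (3)–(5) give

$$\begin{aligned}\sum_t\|x_t-c_t\|_1-\sum_t\|x_t-c\|_1&\le2+\sum_l\big(12s_l-\gamma_ls_l^2+\gamma_ln_l\big)\\&\le2+\sum_l\big(36/\gamma_l+\gamma_ln_l\big)\\&=2+12\,\frac{\sqrt T-1}{\sqrt2-1}\le29\sqrt T.\end{aligned}$$

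■

By a *matrix operation* we mean a linear combination of two matrices, a product, or a spectral decomposition, on matrices of order at most $2d$.

**Theorem 3.4** *For $0<\epsilon\le1$, any $n$ matrices have a certifying $\epsilon$-core-set of size $O(1/\epsilon^2)$ in the trace norm. It can be found with $O(n/\epsilon^2)$ matrix operations.*

*Proof:* Apply Lemmas 3.1 and 3.3, with $T$ the least power of two that is at least $(58/\epsilon)^2$. ■

The strategy works online, so the branching method of [BHI] applies to it.

**Theorem 3.5** *For $k\ge2$ and $0<\epsilon\le1$, a $(1+\epsilon)$-approximate $k$-center clustering of $n$ matrices in the trace norm, with arbitrary matrices as centers, can be found with $k^{O(k/\epsilon^2)}n$ matrix operations.*

*Proof:* Start from Gonzalez's 2-approximation [G] to the optimal radius $r^*$, which we may assume positive. Try $O(1/\epsilon)$ values of $r$, one of which satisfies $r^*\le r\le(1+\epsilon)r^*$.

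Keep $k$ copies of the algorithm, with $T$ as above. Each takes its first point as the origin and $2r$ as the unit. While some point is farther than $(1+\epsilon)r$ from the predictions of all started copies, branch on which copy receives it.

On the branch that follows an optimal clustering, no copy receives $T$ points after its first. Otherwise its average loss would exceed $(1+\epsilon)r$, while Lemma 3.3 bounds that loss by $r+2r(\epsilon/2)$. So a search of depth $kT$ finds a clustering of radius at most $(1+\epsilon)^2r^*$. Rescale $\epsilon$. ■

## 4 Core-Sets for Norms of Finite Index

In this section the norm satisfies (1). The plan is to attach a state to each matrix, and to show that the part of the center visible to the states seen so far can be learned. An argument in Hilbert space then shows that this part seldom changes much. For $\nu\succeq0$, write

$$|U|_\nu:=\sqrt{\operatorname{tr}(U\nu U^*)}.$$

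The first lemma is the only place where (1) is used.

**Lemma 4.1** *For every $x$ there is a state $\nu_x$ such that, whenever $\|U\|_\infty\le2$,*

$$\max\{\|Ux\|,\|xU^*\|\}\le4M\|x\|\,|U|_{\nu_x}^{1/q}.$$

*Proof:* Let $\|y\|_\circ$ be the maximum of $(\sum_i\|y_i\|^q)^{1/q}$ over all ways of partitioning the singular values of $y$ into diagonal matrices $y_i$. This standard renorming is unitarily invariant, and satisfies

$$\|y\|\le\|y\|_\circ\le M\|y\|,\qquad\|y\oplus y'\|_\circ^q\ge\|y\|_\circ^q+\|y'\|_\circ^q.$$

Assume $x\ne0$, and put $z:=|x^*|/\|x\|_\circ$. A norming functional for the eigenvalues of $z$ gives a matrix $H\succeq0$ commuting with $z$, such that $\operatorname{tr}(Hz)=1$ and $\operatorname{tr}(HX)\le\|X\|_\circ$ for all $X\succeq0$. Let $\nu:=zH$.

For a contraction $V$, put $F:=(I-V^*V)^{1/2}$ and $\tau:=|V|_\nu^2$. Since $I-F\preceq V^*V$,

$$\|FzF\|_\circ\ge\operatorname{tr}(HFzF)=1-2\operatorname{tr}\big((I-F)\nu\big)+\operatorname{tr}\big(H(I-F)z(I-F)\big)\ge1-2\tau.$$

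The block column with entries $F$ and $V$ is an isometry, so (F1) gives $\|FzF\oplus VzV^*\|_\circ\le1$. Hence $\|VzV^*\|_\circ^q\le2q\tau$, and by (F2),

$$\|Vx\|\le M\|x\|\,\|Vz\|_\circ\le M\|x\|(2q\tau)^{1/(2q)}\le2M\|x\|\,|V|_\nu^{1/q}.$$

The same argument for $x^*$ gives a state $\nu'$. Take $\nu_x:=(\nu+\nu')/2$ and $V:=U/2$. ■

The next lemma is a substitute for cutting off the coordinates on which one vector is much larger than another. Datta and Renner use a similar device for the trace norm [DR].

**Lemma 4.2** *For $X,Y\succeq0$ and $\delta>0$, there is a matrix $0\preceq A\preceq I$ with*

$$AYA\preceq X/\delta^2\qquad\text{and}\qquad\|X^{1/2}(I-A)X^{1/2}\|\le\delta\sqrt{\|X\|\|Y\|}.$$

*Proof:* By compactness we may assume that $X$ is invertible. Let

$$v:=X^{1/2},\qquad B:=(X^2+\delta^2vYv)^{1/2},\qquad A:=vB^{-1}v.$$

Then $A\preceq I$ because $B\succeq X$, and $\delta^2AYA\preceq X$ because $\delta^2vYv\preceq B^2$. Expanding $(B-X)B^{-1}(B-X)\succeq0$ gives

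$$v(I-A)v=X-XB^{-1}X\preceq B-X.$$

By (F3) and (F2), $\|B-X\|\le\delta\|Y^{1/2}v\|\le\delta\sqrt{\|X\|\|Y\|}$. ■

Call $c$ *$(\nu,\kappa,\eta)$-flat* if $\|Qc\|\le\eta$ and $\|cQ\|\le\eta$ whenever $0\preceq Q\preceq I$ and $\operatorname{tr}(Q\nu)\le\kappa$. These conditions are closed and convex in $c$.

With Section 5 in mind, we allow a slightly more general game. Predictions must lie in a nonempty compact convex set $\mathcal C$ of matrices of norm at most 2. The loss is $\ell_t(c):=\psi(x_t-c)$, where $\psi$ is convex and 1-Lipschitz. We assume that for every contraction $A$ and every matrix $y$,

$$A\,\mathcal C A^*\subset\mathcal C\qquad\text{and}\qquad\psi(AyA^*)\le\psi(y). \tag{6}$$

**Lemma 4.3** *Let $\nu$ be a state, and let $0<\kappa\le\min\{\eta,1/2\}$. There is a strategy with $m=\kappa^{-O(1)}$ rounds, where $m$ depends only on $\kappa$, whose average loss exceeds that of any $(\nu,\kappa,\eta)$-flat $c\in\mathcal C$ by at most $10\eta$.*

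*Proof:* We use Lozanovskii's factorization [L]: $\nu=zH$, where $z,H\succeq0$ commute, $\|z\|\le1$, and $\operatorname{tr}(HX)\le\|X\|$ for all $X\succeq0$. To obtain it, diagonalize $\nu$ and maximize $\sum_i\nu_i\log z_i$ over nonnegative diagonal $z$ in the unit ball. Put $H_i:=\nu_i/z_i$, or 0 where $\nu_i=0$. The property of $H$ is the optimality condition.

Let $w:=z^{1/2}$ and $R:=4/\kappa^2$. Let $\mathcal U$ be the compact convex set of all $U$ with $\|U\|_\infty\le R$ such that $wUw$ lies in $\mathcal C$ and is $(\nu,\kappa,3\eta)$-flat.

We first show that every $(\nu,\kappa,\eta)$-flat $c\in\mathcal C$ is within $2\eta$ of some $wUw$ with $U\in\mathcal U$. Apply Lemma 4.2 with $X=z$, $Y=|c|+|c^*|$ and $\delta=\kappa/2$. Then

$$\operatorname{tr}\big((I-A)\nu\big)=\operatorname{tr}\big(Hw(I-A)w\big)\le\kappa,$$

so $\|c-AcA\|\le2\eta$, and $AcA\in\mathcal C$ is $(\nu,\kappa,3\eta)$-flat. Since $AYA\preceq Rw^2$, each of $A|c|^{1/2}$ and $A|c^*|^{1/2}$ has the form $wZ$ with $\|Z\|_\infty\le\sqrt R$. Writing $c=|c^*|^{1/2}W|c|^{1/2}$ with $W$ unitary, we get $AcA=wUw$ with $\|U\|_\infty\le R$.

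Next put $\delta':=\kappa^2(2R)^{-3/2}$ and $s:=(\kappa\delta')^2$. We claim that for $U,U'\in\mathcal U$ and $V:=U-U'$,

$$|V|_\nu\le s\quad\text{implies}\quad\|wVw\|\le7\eta. \tag{7}$$

Let $X:=w|V|w$. Then $\|X\|\le2R$ and $\operatorname{tr}(HX)=\operatorname{tr}(|V|\nu)\le s$. Let $Q$ be the matrix given by Lemma 4.2 for this $X$, with $Y=z$ and parameter $\delta'$. We have

$$\operatorname{tr}(Q\nu)=\operatorname{tr}(H^{1/2}Qw\cdot wH^{1/2})\le\sqrt{\operatorname{tr}(HQzQ)}\le\sqrt s/\delta'=\kappa,$$

so flatness gives $\|wVwQ\|\le6\eta$. By (F2) and (F1),

$$\|wVw(I-Q)\|^2\le2R\,\|(I-Q)X(I-Q)\|\le2R\,\|X^{1/2}(I-Q)X^{1/2}\|\le(2R)^{3/2}\delta'=\kappa^2.$$

This proves (7).

The strategy follows the regularized leader, and the remaining argument is the standard one [KV]. With $\lambda:=2/s^2$, let $U_t$ minimize

$$\Psi_t(U):=\lambda|U|_\nu^2+\sum_{i<t}\ell_i(wUw)$$

over $\mathcal U$, and predict $c_t:=wU_tw$. Strong convexity of $\Psi_t$ and $\Psi_{t+1}$ gives

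$$2\lambda|U_t-U_{t+1}|_\nu^2\le\ell_t(c_t)-\ell_t(c_{t+1})\le4.$$

By (7), $\|c_t-c_{t+1}\|\le7\eta$, and hence $\Psi_{t+1}(U_{t+1})\ge\Psi_t(U_t)+\ell_t(c_t)-7\eta$. Summing, for every $U\in\mathcal U$,

$$\sum_{t\le m}\ell_t(c_t)\le\sum_{t\le m}\ell_t(wUw)+\lambda R^2+7\eta m.$$

Take $m:=\lceil\lambda R^2/\kappa\rceil$, and add the $2\eta$ from the first step. ■

**Algorithm.** Given an integer $L\ge2$, put $\kappa:=L^{-3}$ and $\eta:=8ML^{-1/(2q)}$. Let $\omega_0$ be any state. For $j=1,\dots,L$:

- Play $m$ rounds of the strategy of Lemma 4.3, with the state $\omega_{j-1}/j$.
- Let $\mu_j$ be the average of the states $\nu_{x_t}$ over these rounds, and set $\omega_j:=\omega_{j-1}+\mu_j$.

**Lemma 4.4** *This algorithm plays $L^{O(1)}$ rounds, and its average loss exceeds that of any $c\in\mathcal C$ by at most $13\eta$.*

*Proof:* Fix $c$. For $j=0,\dots,L$, let $A_j$ minimize

$$\Phi_j(A):=|A|_{\nu_c}^2+L\,|I-A|_{\omega_j}^2$$

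over all contractions. We need three properties of these matrices.

First, $\Phi_j(A_j)\le\Phi_j(I)=1$, so for $j\ge1$,

$$|I-A_j|_{\mu_j}^2\le1/L. \tag{8}$$

Second, strong convexity gives $\Phi_j(A_j)\ge\Phi_{j-1}(A_j)\ge\Phi_{j-1}(A_{j-1})+|A_j-A_{j-1}|_{\nu_c}^2$, so

$$\sum_{j=1}^L|A_j-A_{j-1}|_{\nu_c}^2\le1. \tag{9}$$

Third, replace $A_j$ by $(I-\Pi)A_j$, for an orthogonal projection $\Pi$. The first term of $\Phi_j$ falls by $\operatorname{tr}(\Pi A_j\nu_cA_j^*)$. The second rises by at most $L\operatorname{tr}(\Pi\omega_j)$, because

$$I-(I-\Pi)A_j=\Pi+(I-\Pi)(I-A_j),$$

and the two summands have orthogonal ranges. Since $A_j$ is optimal and $\Pi$ is arbitrary,

$$A_j\nu_cA_j^*\preceq L\,\omega_j. \tag{10}$$

Put $c^{(j)}:=A_jcA_j^*$, which lies in $\mathcal C$. Suppose $0\preceq Q\preceq I$ and $\operatorname{tr}(Q\omega_{j-1}/j)\le\kappa$. Then (10) gives $|QA_{j-1}|_{\nu_c}^2\le L^2\kappa=1/L$. By Lemma 4.1, both $\|Qc^{(j-1)}\|$ and $\|c^{(j-1)}Q\|$ are at most $\eta$. Thus $c^{(j-1)}$ is $(\omega_{j-1}/j,\kappa,\eta)$-flat, and in phase $j$ the average loss exceeds that of $c^{(j-1)}$ by at most $10\eta$.

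Next, with $U:=A_j-A_{j-1}$ we have $c^{(j)}-c^{(j-1)}=UcA_j^*+A_{j-1}cU^*$. By Lemma 4.1, (9) and Jensen's inequality,

$$\frac1L\sum_j\|c^{(j)}-c^{(j-1)}\|\le16ML^{-1/(2q)}=2\eta.$$

Finally, for a round $t$ of phase $j$, assumption (6) gives

$$\ell_t(c^{(j)})\le\ell_t(c)+\|x_t-A_jx_tA_j^*\|\le\ell_t(c)+\|(I-A_j)x_t\|+\|x_t(I-A_j)^*\|.$$

By Lemma 4.1, (8) and Jensen's inequality, the sum of the last two terms averages at most $8ML^{-1/(2q)}=\eta$ over the phase. The three errors add up to $13\eta$. ■

**Theorem 4.5** *Suppose a unitarily invariant norm has a lower $q$-estimate with constant $M$. Then for $0<\epsilon\le1$, every finite set of matrices has a certifying $\epsilon$-core-set of size $(2M/\epsilon)^{O(q)}$. The constant in the exponent is absolute.*

*Proof:* Let $\psi$ be the norm and let $\mathcal C$ be the ball of radius 2 about the origin. A center outside $\mathcal C$ is farther than the origin from every $x_t$, so the strategy of Lemma 4.4 has error $104ML^{-1/(2q)}$. Take $L:=\lceil(208M/\epsilon)^{2q}\rceil$, and apply Lemma 3.1. ■

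Together with Theorem 2.1, the choice $q=2q^*$ gives the classification stated in the introduction.

## 5 Alternate Definition: States as Centers

When the points are quantum states, it is natural to require that the center be a state too. Let $\rho_S$ be the least radius of a trace-norm ball that contains $S$ and is centered at a state. For this version we obtain an additive guarantee.

**Theorem 5.1** *For $0<\epsilon\le1/2$, there is a rule whose values are states, with the following property. Every finite set $P$ of states has a sequence $S$ of $\epsilon^{-O(1)}$ of its members such that all of $P$ lies within $\rho_S+\epsilon$ of $c(S)$ in the trace norm.*

*Proof:* The trace norm satisfies (1) with $q=M=1$. Take

$$\mathcal C:=\{c\succeq0:\operatorname{tr}c\le1\},\qquad\psi(y):=\max_{0\preceq E\preceq I}\operatorname{Re}\operatorname{tr}(Ey).$$

These satisfy the assumptions of Section 4, and $2\psi(x-\sigma)=\|x-\sigma\|_1$ for states $x$ and $\sigma$. Complete each prediction to the state $\sigma_t:=c_t+(1-\operatorname{tr}c_t)I/d$, which does not increase the loss. Let $x_t$ be a point of $P$ farthest from $\sigma_t$, and let $S$ be the sequence of the $x_t$.

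By Lemma 4.4, $\min_t\|x_t-\sigma_t\|_1\le\rho_S+208/\sqrt L$. Take $L:=\lceil(208/\epsilon)^2\rceil$, and return a $\sigma_t$ attaining the minimum. ■

## 6 Conclusions

A unitarily invariant norm has dimension-free core-sets exactly when its upper index is finite, and that index determines the exponent of $1/\epsilon$ up to an absolute constant factor. For the trace norm, the optimal size is $\Theta(1/\epsilon^2)$.

The constant in the exponent of Theorem 4.5 is large, and we have bounded the running time only for the algorithm of Section 3. It remains open to find the exact exponent for each norm, and to decide whether Theorem 5.1 holds with a relative error.
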